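# The price of selecting the penalty order in the Cox model with current status data

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma and Kosorok (2006) adapt to the unknown Sobolev smoothness $s_0$ of the cumulative hazard by maximizing a penalized likelihood over the order $s\le m$ of the penalty. We determine how far this is compatible with $\sqrt n$ estimation of the regression parameter. Assume that the baseline hazard and the monitoring density are bounded away from zero and infinity, that the complexity constant in the penalty is large enough, and that the least favourable direction is Hölder continuous with exponent $\gamma$. The estimator is then $\sqrt n$ consistent if $\gamma\ge\gamma^*=1-(2s_0-1)/(4m-2)$, and efficient if $\gamma>\gamma^*$. For $s_0<m$ and every $\gamma<\gamma^*$ we construct a fixed distribution at which, along a subsequence, $\sqrt n$ consistency fails and the coverage of weighted bootstrap intervals tends to zero. The two bounds give the exact exponent of the worst-case rate. A fixed order $s\le s_0$ needs only $\gamma>1/2$, so the loss is caused by selection. For $\gamma<(2s_0+3)/(4s_0+2)$, a loss also occurs under every rule that selects an order whose Kullback–Leibler loss is within a constant factor of the best.

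**Keywords** Adaptive estimation · Current status data · Least favourable direction · Order selection · Semiparametric bias

## 1 Introduction

In a current status study each subject is examined once, at a random time $T$, and all that is recorded about the event time $Y$ is whether $Y\le T$. Such data are common in demography, tumorigenicity experiments and surveys of infection. When a covariate $Z$ is available, the usual model is that of Cox, with regression parameter $\beta$ and cumulative baseline hazard $\Lambda$. Huang (1996) showed that the maximum likelihood estimator of $\Lambda$ converges at rate $n^{1/3}$ and that the estimator of $\beta$ is efficient. His argument uses a bounded derivative of the least favourable direction $h$, which is essentially a weighted regression of $Z$ on $T$.

Building on Wahba and Wendelberger (1980) and Van de Geer (2001), Ma and Kosorok (2006) proposed to exploit smoothness of $\Lambda$ without knowing its degree. They attach to each order $s\le m$ a roughness penalty with smoothing parameter of size $n^{-s/(2s+1)}$, add a complexity term, and maximize over $s$ as well. Their Lemma 3.1 states an adaptive rate for $\Lambda$. Their Lemmas 3.2 and 3.3 state efficiency for $\beta$ and validity of the weighted bootstrap. No smoothness of $h$ is among the hypotheses.

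Some condition on $h$ is to be expected. Rice (1986) found that smoothing can bias the slope in a partial spline model. Mammen and Van de Geer (1997) proved asymptotic normality for a penalty of fixed order when $h$ has finite penalty, and Chen and Shiau (1994) treated data-driven smoothing parameters for two modified spline methods. Closest to our work, Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) gave examples in which adaptive priors bias smooth functionals. We borrow from this literature the idea of giving the truth a component that the procedure ignores but the functional does not. Selection of the penalty order has been studied further for curve estimation (Serra and Krivobokova, 2017), but we know of no result on what it requires of $h$.

The goal of this paper is to find that requirement exactly. Under the boundedness and tuning conditions of Sect. 2, and for $s_0<m$, the critical Hölder exponent of $h$ is
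$$\gamma^*=1-\frac{2s_0-1}{4m-2}.$$
It depends on the largest order offered to the procedure. For $s_0=1$, order one alone is efficient whenever $\gamma>1/2$. Offering order two raises the threshold to $5/6$, offering order three raises it to $9/10$, and the recommended $m=6$ gives $21/22$. Huang's exponent $\gamma=1$ is the smallest that works for every $m$.

The dependence on $m$ arises because the penalties are not nested: at low frequencies, a higher order penalizes *less*. A slow oscillation of $\Lambda$ can therefore push the selected order up, and the fit then misses a faster oscillation that is correlated with $h$.

Section 2 defines the estimators and proves an oracle inequality. Section 3 contains the main results and the construction. Concluding remarks are in Sect. 4, and the remaining proofs are in the Appendices.

## 2 Modified penalized estimation for the Cox model

We observe $n$ independent copies of $X=(T,\Delta,Z)$, where $\Delta=1\{Y\le T\}$ and $Z\in\mathbb R^d$. Time is shifted and rescaled so that the monitoring window is $[0,1]$. Write $\|\cdot\|$ for the $L_2[0,1]$ norm, $H^s$ for the Sobolev space of order $s$, and $P$ and $P_n$ for the true and empirical laws.

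For $\theta=(\beta,\Lambda)$ and $u=e^{\beta^\top Z}\Lambda(T)$, the log-likelihood and its derivative with respect to $\Lambda(T)$ are
$$\ell_\theta=\Delta\log(1-e^{-u})-(1-\Delta)u,\qquad q_\theta=e^{\beta^\top Z}\Big\{\frac{\Delta}{e^u-1}-(1-\Delta)\Big\}.$$
Let $w=E(q_{\theta_0}^2\mid T,Z)=e^{2\beta_0^\top Z}/(e^{u_0}-1)$. The least favourable direction, efficient score and information (Huang, 1996) are
$$h(t)=\Lambda_0(t)\frac{E(Zw\mid T=t)}{E(w\mid T=t)},\qquad \tilde\ell=\{Z\Lambda_0(T)-h(T)\}q_{\theta_0},\qquad I=P\tilde\ell\tilde\ell^\top .$$

### 2.1 Data and model assumptions

We assume the following.

- **A1.** $Y$ and $T$ are independent given $Z$, and the Cox model holds with $\beta_0$ interior to a known compact convex set $\mathbb B$.
- **A2.** $Z$ is bounded and $E\,\mathrm{Var}(Z\mid T)$ is positive definite. The density of $T$ is bounded away from zero and infinity on $[0,1]$.
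- **A3.** $1/M<\Lambda_0<M$ on $[0,1]$, and $\Lambda_0\in H^{s_0}$ for an integer $1\le s_0\le m$. Both $M$ and $m$ are known.
- **A4.** $1/K_0\le\Lambda_0'\le K_0$ almost everywhere.
- **A5.** $h$ is Hölder continuous with exponent $\gamma\in(0,1]$.

For $s_0\ge2$, A4 is needed for the penalty of order $s_0$ to be finite at $\Lambda_0$. For $s_0=1$ it is an additional restriction.

Let $\Theta$ consist of the pairs with $\beta\in\mathbb B$ and $\Lambda:[0,1]\to[1/M,M]$ nondecreasing and absolutely continuous. Put $D(\theta)=|\beta-\beta_0|+\|\Lambda-\Lambda_0\|$. On $\Theta$, $u$ stays in a compact subset of $(0,\infty)$. Hence A2 implies that $I$ is positive definite and that
$$P(\ell_{\theta_0}-\ell_\theta)\asymp P(\log u-\log u_0)^2\asymp D^2(\theta).\tag{1}$$

### 2.2 The modified penalized estimators

Set
$$N_s=n^{1/(2s+1)},\qquad \rho_s=N_s^{-s}=(N_s/n)^{1/2}.$$
The penalties of Ma and Kosorok (2006) are $J_1(\Lambda)=\|\Lambda'/\Lambda\|$ and, for $s\ge2$, $J_s(\Lambda)=\|(\log\Lambda')^{(s-1)}\|$. The latter is infinite unless $\log\Lambda'\in H^{s-1}$. The criterion is
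$$\mathbb M_n(\theta,s)=P_n\ell_\theta-\mathrm{pen}_s(\Lambda),\qquad \mathrm{pen}_s(\Lambda)=c_s\rho_s^2\{J_s^2(\Lambda)+\lambda_0^2\}.$$
We have divided the log-likelihood by $n$, as their stated rates require, and we restrict $\Lambda$ to the range in A3.

The *adaptive estimator* $(\hat\theta,\hat s)$ maximizes $\mathbb M_n$ over $\Theta\times\{1,\dots,m\}$. The *fixed-order estimator* $\hat\theta_s$ maximizes $\mathbb M_n(\cdot,s)$ over $\Theta$. We also assume:

- **B1.** The $c_s$, which may depend on the data, lie in a fixed compact subset of $(0,\infty)$.
- **B2.** $\lambda_0$ is fixed and at least $\lambda_*$, the positive constant determined in the proof of Lemma 2.1.

The constant $\lambda_*$ depends only on $m$, $\mathbb B$, $M$, $K_0$ and the bounds in A2 and B1. We call constants with only this dependence *structural*. Ma and Kosorok's proof of adaptivity also takes $\lambda_0$ large.

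Throughout, bounds on random quantities hold with probability tending to one. Unless called structural, constants in $\lesssim$ may depend on $P$ and $\lambda_0$, but not on $n$. We write $R_s(\Lambda)=1+\|\Lambda^{(s)}\|$ and $\hat R_s=R_s(\hat\Lambda)$.

### 2.3 Asymptotic properties

The next lemma covers both kinds of estimator.

**Lemma 2.1** *(Oracle inequality) Assume A1–A4 and B1–B2, and let $j\in\mathcal S\subset\{1,\dots,m\}$. Let $\theta_*=(\beta_0,\Lambda_*)\in\Theta$ be nonrandom, possibly depending on $n$, with $1/K_0\le\Lambda_*'\le K_0$ and*
$$\epsilon_n:=\|\Lambda_*-\Lambda_0\|+\rho_jR_j(\Lambda_*)\lesssim\rho_1 .$$
*With probability tending to one, $\mathbb M_n$ has a maximizer over $\Theta\times\mathcal S$, and every maximizer $(\hat\theta,\hat s)$ satisfies*
$$D(\hat\theta)+\rho_{\hat s}\hat R_{\hat s}\lesssim\epsilon_n,\qquad\|\hat\Lambda-\Lambda_0\|_\infty=o(1).$$
*If $\hat s\ge2$, then also $1/K\le\hat\Lambda'\le K$, where $K=32K_0^2$.*

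Two technical results are needed first.

**Technical Tool 2.1** The following interpolation, product and composition inequalities are standard (Adams and Fournier, 2003, Chap. 5; Taylor, 2011, Sect. 13.3). For integers $0\le r\le j$ and real $N\ge1$,
$$\|f^{(r)}\|\lesssim N^r\|f\|+N^{r-j}\|f^{(j)}\|,\qquad\|f\|_\infty^2\lesssim\|f\|(\|f\|+\|f'\|).\tag{2}$$
Also $\|fg\|_{H^r}\lesssim\|f\|_\infty\|g\|_{H^r}+\|g\|_\infty\|f\|_{H^r}$. If $f$ takes values in a fixed compact interval near which $\Phi$ is smooth, then $\|\Phi\circ f\|_{H^r}\lesssim1+\|f\|_{H^r}$.

Consequently, if $\Lambda$ and $\Lambda'$ lie between fixed positive constants,
$$1+J_s(\Lambda)\asymp R_s(\Lambda),\qquad\|1/\Lambda'\|_{H^{s-1}}\lesssim R_s(\Lambda).\tag{3}$$
For $s=1$ the first relation needs no bounds on $\Lambda'$.

**Technical Tool 2.2** Let $\varphi(x;\beta,y)$ be nonrandom, possibly depending on $n$, and Lipschitz in $(\beta,y)\in\mathbb B\times[1/M,M]$ with constant $L$. Put $\varphi_\theta=\varphi(X;\beta,\Lambda(T))$. Simultaneously for all $\theta\in\Theta$ and $s\le m$, with structural constants,
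$$|(P_n-P)(\varphi_\theta-\varphi_{\theta_0})|\lesssim L\rho_1\{D(\theta)+\rho_1\},\tag{4}$$
$$|(P_n-P)(\varphi_\theta-\varphi_{\theta_0})|\lesssim L\rho_s\{D(\theta)+\rho_sR_s(\Lambda)\}.\tag{5}$$

*Proof* Consider a class of functions with $\|f\|_\infty\le b$, $Pf^2\le r^2$ and $L_2(P)$ bracketing integral $\mathcal J=\int_0^r\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$. By Lemma 3.4.2 of Van der Vaart and Wellner (1996), $V=\sup_f|(P_n-P)f|$ satisfies
$$EV\lesssim\frac{\mathcal J}{\sqrt n}+\frac{b\,\mathcal J^2}{nr^2}.\tag{6}$$
By Talagrand's inequality (Bousquet, 2002), $V\lesssim EV+r\sqrt{x/n}+bx/n$ with probability at least $1-e^{-x}$.

Take $L=1$. Bounded monotone functions have bracketing entropy $O(1/\epsilon)$ (Van der Vaart and Wellner, 1996, Theorem 2.7.5). Bounded functions with $R_s\le R$ have supremum norm entropy $O((R/\epsilon)^{1/s})$ (Birman and Solomjak, 1967). These bounds pass to the functions $\varphi_\theta-\varphi_{\theta_0}$, which are uniformly bounded and have $L_2(P)$ norm $O(D(\theta))$.

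For $r\ge\rho_s$, the class defined by $D+\rho_sR_s\le r$ thus has $\mathcal J\lesssim rN_s^{1/2}$. When $s=1$, so does the class defined by $D\le r$. Taking $x=N_s$ gives $V\lesssim r\rho_s$ outside an event of probability $e^{-N_s}$. Apply this to the $O(\log n)$ dyadic values of $r$ between $\rho_s$ and $2/\rho_s$. For larger $r$ the bounds are trivial. □

*Proof of Lemma 2.1* Consider any $(\theta,s)$ with $\mathbb M_n(\theta,s)\ge\mathbb M_n(\theta_*,j)$. By (1), (3) and (4),
$$D(\theta)+\rho_sJ_s(\Lambda)\lesssim\rho_1.\tag{7}$$

We first bound $\Lambda'$ when $s\ge2$. Let $l=n^{-1/7}$. By (7), $J_s\lesssim n^{1/15}$ if $s=2$ and $J_s\lesssim n^{1/6}$ if $s\ge3$, so $l^{s-3/2}J_s\to0$. On any interval $[t_0,t_0+l]\subset[0,1]$, Taylor's formula therefore gives
$$\log\Lambda'(t_0+lx)=p(x)+o(1),\qquad0\le x\le1,$$
uniformly, with $p$ a polynomial of degree at most $s-2$. The function $U(x)=l^{-1}(\Lambda-\Lambda_0)(t_0+lx)$ has $\|U\|\lesssim l^{-3/2}\rho_1\to0$.

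Suppose $\|p\|_\infty\ge2\log(4K_0)$. By Markov's inequality for polynomials, $|p|\ge\log(4K_0)$ on an interval of length $1/(4m^2)$. On that interval $U'$ has constant sign and $|U'|\ge1/(2K_0)$, which contradicts $\|U\|\to0$. Hence $1/K\le\Lambda'\le K$.

The first relation in (3) now holds with structural constants, for every $s$. Applying (5) at $\theta$ and at $\theta_*$ gives
$$cD^2(\theta)+c_s\rho_s^2(J_s^2+\lambda_0^2)\le O(\epsilon_n^2)+C\rho_s\{D(\theta)+\rho_s(1+J_s)\},$$
with $c$ and $C$ structural. The last term is at most
$$\tfrac12cD^2(\theta)+\tfrac12c_s\rho_s^2J_s^2+C_1c_s\rho_s^2$$
for a structural $C_1$. Taking $\lambda_*^2=C_1+1$ yields $D(\theta)+\rho_sR_s(\Lambda)\lesssim\epsilon_n$.

In all cases $\|\Lambda'\|\lesssim1$, so (2) gives uniform convergence. Finally, for each $n$ and $s$, the functions $\Lambda$ just considered form a bounded subset of $H^s$ on which the criterion is weakly upper semicontinuous. Weak limits remain admissible, so a maximizer exists. □

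## 3 Asymptotic behavior of the estimators of $\beta$

### 3.1 The smoothness threshold

For $s_0\le j\le m$ define
$$\gamma_j=1-\frac{2s_0-1}{4j-2},\qquad\kappa_j=\frac{\gamma_j-\gamma}{2j+1},\qquad\kappa=\max_{s_0\le j\le m}\kappa_j .$$
The $\gamma_j$ increase from $\gamma_{s_0}=1/2$ to $\gamma_m=\gamma^*$, so $\kappa$ has the sign of $\gamma^*-\gamma$.

**Theorem 3.1** *(Adaptivity and efficiency) Assume A1–A5 and B1–B2. With probability tending to one, the adaptive estimator satisfies $\hat s\ge s_0$, $\|\hat\Lambda-\Lambda_0\|\lesssim n^{-s_0/(2s_0+1)}$ and $J_{\hat s}(\hat\Lambda)\lesssim n^{1/15}$. Moreover,*
$$\sqrt n(\hat\beta-\beta_0)=I^{-1}\sqrt nP_n\tilde\ell+O_p(n^{\kappa})+o_p(1).\tag{8}$$
*Thus $\hat\beta$ is $\sqrt n$ consistent if $\gamma\ge\gamma^*$ and efficient if $\gamma>\gamma^*$. For $s\le s_0$, the fixed-order estimator $\hat\beta_s$ satisfies (8) with $\kappa$ replaced by $(1/2-\gamma)/(2s+1)$.*

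**Theorem 3.2** *(Sharpness) Let $s_0<m$, $0<\gamma<\gamma^*$ and $0<\epsilon<\kappa$. Let $d=1$, $M>2$, and let $0$ be interior to $\mathbb B$. There is a law satisfying A1–A5, with $\beta_0=0$, $T$ uniform, $Z\in\{-1,1\}$, $\mathrm{Var}(Z\mid T)\ge3/4$ and $K_0=2$, that has the following property. For some $\kappa'\in(\kappa-\epsilon,\kappa)$, $c>0$ and sample sizes $n_i\to\infty$, the adaptive estimator under B1–B2 satisfies*
$$n^{1/2-\kappa'}(\hat\beta-\beta_0)\to c\quad\text{in probability along }n=n_i.\tag{9}$$

For $s_0<m$, the worst-case rate of $\hat\beta$ therefore has exponent exactly $-1/2+\max(\kappa,0)$. Table 1 lists some thresholds.

**Table 1** The threshold $\gamma^*$

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|---|
| $s_0=1$ | 5/6 | 9/10 | 13/14 | 17/18 | 21/22 |
| $s_0=2$ | | 7/10 | 11/14 | 5/6 | 19/22 |
| $s_0=3$ | | | 9/14 | 13/18 | 17/22 |

Ma and Kosorok assume, in their condition B2′, that the fitted roughness is $o_p(n^{1/12})$. Theorem 3.1 verifies this under our assumptions. The laws in Theorem 3.2 thus meet the hypotheses of their Lemma 3.2, which needs an added condition on $h$. When $1/2<\gamma<\gamma^*$, the order-one estimator is efficient at the very law where the adaptive estimator fails.

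Theorem 3.1 is proved in Appendix B. Both proofs rest on the score that remains at the fitted value,
$$S_n(g)=P_n\{q_{\hat\theta}\,g(T)\}.$$

**Lemma 3.1** *(Score identities) Let $(\hat\theta,\hat s)$ be a maximizer as in Lemma 2.1. Then*
$$I(\hat\beta-\beta_0)=P_n\tilde\ell+S_n(h)+O_p(n^{-2/3}).\tag{10}$$
*For nonrandom $g=g_n$ with $\|g\|_\infty\lesssim1$,*
$$S_n(g)=-P\big[wg\{\hat\Lambda-\Lambda_0+\Lambda_0Z^\top(\hat\beta-\beta_0)\}\big]+O_p(n^{-1/2}).\tag{11}$$
*If $\hat s=s\ge2$, then for all $g\in H^s$,*
$$|S_n(g)|\lesssim\rho_s^2\hat R_s\big(\hat R_s\|g'\|_\infty+\|g'\|_{H^{s-1}}\big).\tag{12}$$

The proof is in Appendix A. The exponents come from two further scales,
$$\omega_j=\frac{\rho_{j-1}}{\rho_j}=n^{1/(4j^2-1)},\qquad b_j=\rho_j\omega_j^{\,j-s_0}=n^{-1/2}N_j^{\gamma_j},$$
where $\rho_0=1$. Orders $j-1$ and $j$ penalize frequency $\omega_j$ equally, up to constants. Their common charge for an oscillation of this frequency and unit $H^{s_0}$ norm is of size $b_j^2$. Since $\omega_j$ decreases in $j$,
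$$b_{j+1}=\rho_j\omega_{j+1}^{\,j-s_0}\le b_j\le\rho_{s_0},\qquad b_jN_j^{-\gamma}=n^{-1/2+\kappa_j}.\tag{13}$$

### 3.2 Construction of the unfavourable distributions

*Proof of Theorem 3.2* Since $\gamma>0$, we have $\kappa_{s_0+1}>\kappa_{s_0}$. Hence $\kappa=\kappa_j$ for some $j>s_0$. The construction below works for any $j>s_0$ with $\kappa_j>0$.

*Step 1: the law.* Choose $\eta>0$ with $4\eta\le1/(4m^2-1)$ and $2m\eta<\min(\epsilon,\kappa_j)$. As functions of $n$, define
$$\mu=\omega_jn^{-2\eta},\qquad\nu=N_jn^{\eta},\qquad B=\rho_j\mu^{j-s_0},\qquad A=\begin{cases}0,&j=s_0+1,\\ \mu^{-s_0}n^{-\eta},&j>s_0+1.\end{cases}$$
By (13) and the choice of $\eta$,
$$\mu\ge n^{2\eta},\qquad\nu\le N_{s_0},\qquad n^{2\eta}\rho_j\le B\le n^{-2\eta}\rho_{s_0}.\tag{14}$$
In particular, $A\mu^{s_0}+B\nu^{s_0}\le2n^{-\eta}$.

Take $n_1$ large and $n_{i+1}=2^{n_i}$. With a subscript $i$ denoting evaluation at $n_i$, put
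$$\Lambda_0(t)=1+t+\sum_i\{A_i\sin(\mu_it)+B_i\sin(\nu_it)\},\qquad h(t)=\sum_i\nu_i^{-\gamma}\sin(\nu_it).$$
The first series converges absolutely in $C^{s_0}$, and the sum of the norms of its terms is small when $n_1$ is large. Thus $\Lambda_0$ and all its partial sums satisfy A3–A4 with $K_0=2$. We may also assume $|h/\Lambda_0|\le1/2$ and $\nu_{i+1}\ge2\nu_i$. As $0<\gamma<1$,
$$|h(t)-h(t')|\le\sum_i\nu_i^{-\gamma}\min(2,\nu_i|t-t'|)\lesssim|t-t'|^\gamma .$$

Let $T$ be uniform and let $Z\in\{-1,1\}$ have $E(Z\mid T)=h(T)/\Lambda_0(T)$. Let $Y$ be independent of $(T,Z)$, with cumulative hazard $\Lambda_0$ on the window. Then $\beta_0=0$, and $w=1/(e^{\Lambda_0}-1)$ is a Lipschitz function of $T$ alone. The least favourable direction is therefore $h$, and A1–A5 hold.

From now on $n=n_i$, and we drop the subscript. Let $\Lambda_-$ and $h_-$ retain only the terms of index less than $i$, with $1+t$ included in $\Lambda_-$. Their derivatives up to order $m$ are $O((\log n)^C)$. The terms of index greater than $i$ have total supremum norm $o(1/n)$.

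*Step 2: the selected order is at least $j$.* Apply Lemma 2.1 with order $j$ and $\Lambda_*=\Lambda_-+A\sin(\mu t)$. Since $\rho_jA\mu^j\le B$, (14) gives $\epsilon_n\lesssim B$. Writing $s=\hat s$, we obtain
$$D(\hat\theta)+\rho_s\hat R_s\lesssim B.\tag{15}$$
As $B=o(\rho_{s_0})$, this forces $s>s_0$, which settles the case $j=s_0+1$.

Suppose $j>s_0+1$. Then $B/A=(\mu/N_j)^jn^\eta\to0$, so $\|\hat\Lambda-\Lambda_--A\sin(\mu t)\|=o(A)$. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)$. Integration by parts $s$ times, together with (2), gives
$$A\lesssim\Big|\int(\hat\Lambda-\Lambda_-)\chi\sin(\mu t)\,dt\Big|\lesssim\mu^{-s}\{\hat R_s+(\log n)^C\}.$$
Since $A\mu^s\ge n^\eta$, the logarithmic term is negligible. By (15),
$$\rho_sA\mu^s\lesssim B.\tag{16}$$
On the other hand, $\rho_r\mu^r$ decreases in $r$ for $r\le j$, because $\mu\le\omega_j$. If $s<j$, then
$$\rho_sA\mu^s\ge\rho_{j-1}A\mu^{j-1}=Bn^\eta,$$
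a contradiction. Thus $s\ge j$. Note that (16) holds trivially when $A=0$.

*Step 3: the fit misses frequency $\nu$.* Put $f=\hat\Lambda-\Lambda_*$. By (14)–(16) and $s\ge j$, we have $\|f\|+\rho_s\|f^{(s)}\|\lesssim B$. Inequality (2) with $N=N_s$ gives $\|f'\|\lesssim N_sB\le N_jB$. One integration by parts, including the boundary terms, now yields
$$\Big|\int wf\sin(\nu t)\,dt\Big|\lesssim\nu^{-1}(\|f\|+\|f'\|)\lesssim Bn^{-\eta}.$$
Since $\hat\Lambda-\Lambda_0=f-B\sin(\nu t)+o(1/n)$ and $n^{-1/2}=o(B)$, (11) gives
$$S_n(\sin(\nu\,\cdot))=B\Big\{\tfrac12\int w+o_p(1)\Big\}+O(|\hat\beta|).$$
By (12) and (15), $|S_n(h_-)|\lesssim B^2(\log n)^C=o(n^{-1/2})$. The later terms of $h$ contribute $o(1/n)$, because $q_\theta$ is bounded. Substituting in (10),
$$\{I+o_p(1)\}\hat\beta=B\nu^{-\gamma}\Big\{\tfrac12\int w+o_p(1)\Big\}+O_p(n^{-1/2}).$$
Finally, $B\nu^{-\gamma}=n^{-1/2+\kappa'}$, where
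$$\kappa'=\kappa_j-\eta\{2(j-s_0)+\gamma\}>\max(0,\kappa_j-\epsilon).$$
This proves (9) with $c=\int w/(2I)$. □

### 3.3 The weighted bootstrap and other selection rules

Let $\xi_1,\dots,\xi_n$ be i.i.d. bounded positive weights, independent of the data, with mean one and variance $v_0>0$. Let $\hat\beta^*$ be the adaptive estimator computed from $P_n(\xi\ell_\theta)$. Here $\lambda_*$ also depends on the bound for the weights.

**Corollary 3.1** *(Weighted bootstrap) Under the assumptions of Theorem 3.1 with $\gamma>\gamma^*$, the conditional law of $\sqrt{n/v_0}(\hat\beta^*-\hat\beta)$ converges in probability to $N(0,I^{-1})$. Under the law of Theorem 3.2, intervals formed from $\hat\beta$ and fixed-level bootstrap quantiles of $(\hat\beta^*-\hat\beta)/\sqrt{v_0}$ have coverage tending to zero along $n_i$.*

*Proof* Replace $X$, $\ell_\theta$ and $q_\theta$ by $(X,\xi)$, $\xi\ell_\theta$ and $\xi q_\theta$. Their means are unchanged, and the boundedness and Lipschitz properties persist. The proofs of (8) and (9) therefore apply to $\hat\beta^*$, with $P_n(\xi\tilde\ell)$ in place of $P_n\tilde\ell$.

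In the first case, $\sqrt n(\hat\beta^*-\hat\beta)=I^{-1}\sqrt nP_n\{(\xi-1)\tilde\ell\}+o_p(1)$, and the Lindeberg theorem applies conditionally on the data. In the second case, both estimators satisfy (9) with the same $c$. The bootstrap quantiles are then $o_p(n^{\kappa'-1/2})$, which is negligible compared with $\hat\beta-\beta_0$. □

One might hope to avoid the problem by choosing the order differently, for instance by cross validation. Such rules aim at the order with the smallest Kullback–Leibler loss, which by (1) is equivalent to $D^2$. The next result shows that a rule which achieves this aim still pays a price.

**Theorem 3.3** *(Loss-optimal selection) Let $s_0<m$ and $0<\gamma<(2s_0+3)/(4s_0+2)$. There are a law of the form described in Theorem 3.2, constants $\kappa',c>0$ and sample sizes $n_i\to\infty$ such that, under B1–B2, the following holds. If $\tilde s$ is any random order with*
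$$D(\hat\theta_{\tilde s})=O_p\Big(\min_{s\le m}D(\hat\theta_s)\Big)\quad\text{along }n_i,$$
*then $\hat\beta_{\tilde s}$ satisfies (9).*

The rule may even use the true law. The proof is in Appendix C.

## 4 Concluding remarks

Under A1–A5 and B1–B2, order selection delivers the adaptive rate for $\Lambda$. For $s_0<m$, it is guaranteed to retain the $\sqrt n$ rate for $\beta$ exactly when $\gamma\ge\gamma^*$, and each additional order strengthens this requirement. Theorem 3.1 also supplies a remedy: report $\hat\Lambda$ from the adaptive fit and $\hat\beta_1$ from the order-one fit. This pair is adaptive and efficient for all $\gamma>1/2$, and both fits are already computed during selection.

The counterexamples are fixed laws, but the failure is established only along a subsequence of sample sizes. We have not decided efficiency at $\gamma=\gamma^*$, and we do not claim that the threshold in Theorem 3.3 is sharp. The least squares version of the estimator is not treated.

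## Appendix A

### Information calculation and proof of Lemma 3.1

Direct calculation and Taylor expansion give
$$E(q_\theta\mid T,Z)=e^{\beta^\top Z}\frac{1-e^{u-u_0}}{e^u-1}=-w\{\Lambda-\Lambda_0+\Lambda_0Z^\top(\beta-\beta_0)\}+O\big(|\beta-\beta_0|^2+|\Lambda-\Lambda_0|^2\big),\tag{17}$$
with functions evaluated at $T$. We have $D(\hat\theta)\lesssim\rho_1$ and $P_n(q_{\theta_0}g)=O_p(n^{-1/2})$. Applying (4) to $q_\theta g$ proves (11).

The estimator $\hat\beta$ is interior to $\mathbb B$, so $P_n(Z\hat\Lambda q_{\hat\theta})=0$. By (4),
$$-S_n(h)=P_n\{(Z\hat\Lambda-h)q_{\hat\theta}\}=P_n\tilde\ell+P\{(Z\hat\Lambda-h)q_{\hat\theta}\}+O(\rho_1^2).$$
The definition of $h$ says that $E\{w(Z\Lambda_0-h)\mid T\}=0$. By (17), the middle term on the right is therefore $-I(\hat\beta-\beta_0)+O(\rho_1^2)$. This proves (10).

If $\hat s=s\ge2$, Lemma 2.1 shows that $\hat\Lambda+\tau g$ is admissible for small $|\tau|$. Differentiating the criterion at $\tau=0$ gives
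$$S_n(g)=2c_s\rho_s^2\int(\log\hat\Lambda')^{(s-1)}\,(g'/\hat\Lambda')^{(s-1)}.$$
Now (12) follows from the Cauchy–Schwarz inequality, the product inequality and (3). □

## Appendix B

### Proof of Theorem 3.1

Lemma 2.1, with $\Lambda_*=\Lambda_0$ and order $s_0$, gives
$$D(\hat\theta)+\rho_{\hat s}\hat R_{\hat s}\lesssim\rho_{s_0}.\tag{18}$$
This proves the rate for $\hat\Lambda$ and shows that $\hat s\ge s_0$. By (10) and (13), expansion (8) will follow from
$$S_n(h)=O_p\Big(\max_{s_0\le j\le m}b_jN_j^{-\gamma}\Big).\tag{19}$$
We treat each coordinate of $h$ separately. Steps 1–3 concern the event $\hat s=j\ge2$.

*Step 1: $\hat R_{s_0}\lesssim1$.* Let $N=N_{s_0}$. Extending $\Lambda_0$ to the line and convolving with a kernel of high order gives a function $\bar\Lambda$ with
$$\|\bar\Lambda-\Lambda_0\|\lesssim N^{-s_0},\qquad\|\bar\Lambda^{(r)}\|\lesssim N^{r-s_0}\quad(s_0\le r\le m).$$
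By (18), $\|\hat\Lambda-\bar\Lambda\|\lesssim N^{-s_0}$ and $\hat R_j\lesssim N^{-s_0}N_j^j\le N^{j-s_0}$. Apply (2) to $\hat\Lambda-\bar\Lambda$ with $r=s_0$.

*Step 2: roughness at the selected order.* Suppose $j>s_0$. Apply (2) to $\hat\Lambda^{(s_0)}$ at scale $\hat R_j^{1/(j-s_0)}$. By Step 1,
$$\hat R_s\lesssim\hat R_j^{(s-s_0)/(j-s_0)},\qquad s_0\le s\le j.$$
Since order $j$ was selected, $\mathrm{pen}_j(\hat\Lambda)\le\mathrm{pen}_{j-1}(\hat\Lambda)$. By (3), $\hat R_j\lesssim\omega_j\hat R_{j-1}$. Combining the two bounds gives $\hat R_j^{1/(j-s_0)}\lesssim\omega_j$, and hence $\hat R_s\lesssim\omega_j^{s-s_0}$ for $s_0\le s\le j$. By (13),
$$\rho_j\hat R_j\lesssim b_j,\qquad\rho_s\hat R_s\lesssim b_{s+1}\quad(s_0\le s<j).\tag{20}$$
For $j=s_0$, (20) is Step 1. Since $(j-s_0)/(4j^2-1)\le1/15$, we also obtain $J_{\hat s}(\hat\Lambda)\lesssim n^{1/15}$.

*Step 3: decomposition of $h$.* Extend $h$ by constants and let $h_N$ be its mollification at scale $1/N$. Then $\|h-h_N\|_\infty\lesssim N^{-\gamma}$ and $\|h_N^{(r)}\|_\infty\lesssim N^{r-\gamma}$ for $1\le r\le m$. Write
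$$h=h_{N_j}+\sum_{s=s_0}^{j-1}(h_{N_s}-h_{N_{s+1}})+(h-h_{N_{s_0}}).$$

For the first term, use (12), (20) and $\hat R_j\lesssim N_j^{j-1}$ to get
$$|S_n(h_{N_j})|\lesssim\rho_j^2\hat R_jN_j^{j-\gamma}\lesssim b_jN_j^{-\gamma}.$$
For the last term, (11) and (18) give $S_n(h-h_{N_{s_0}})=O_p(b_{s_0}N_{s_0}^{-\gamma})$.

For the term of index $s$, we use the fact that order $s$ did not beat order $j$. Put $g=N_{s+1}^\gamma(h_{N_s}-h_{N_{s+1}})$, so that $\|g^{(r)}\|_\infty\lesssim N_s^r$ for $0\le r\le m$. Take $\tau=\pm ab_{s+1}$, with $a>0$ a small constant. Since
$$\|\tau g'\|_\infty\lesssim a\rho_{s_0}N_{s_0}\le a,$$
the function $\hat\Lambda+\tau g$ is admissible and has derivative in $[1/(2K),2K]$. By (3) and (20),
$$\mathrm{pen}_s(\hat\Lambda+\tau g)\lesssim\rho_s^2(\hat R_s^2+\tau^2N_s^{2s})\lesssim b_{s+1}^2 .$$
Taylor's formula and the maximality of $(\hat\theta,j)$ give
$$\tau S_n(g)-C\tau^2\le P_n\ell_{(\hat\beta,\hat\Lambda+\tau g)}-P_n\ell_{\hat\theta}\le\mathrm{pen}_s(\hat\Lambda+\tau g).$$
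Using both signs of $\tau$, we get $|S_n(g)|\lesssim b_{s+1}$, that is,
$$|S_n(h_{N_s}-h_{N_{s+1}})|\lesssim b_{s+1}N_{s+1}^{-\gamma}.$$
Summing proves (19) on the event $\hat s\ge2$.

*Step 4: the event $\hat s=1$.* Here $s_0=1$, and $J_1(\hat\Lambda)\lesssim1$ by (18). The monotonicity constraint may be active, so we perturb by a function of $\hat\Lambda$, as in Huang (1996).

Let $\psi$ be the mollification of $h\circ\Lambda_0^{-1}$ at scale $1/N_1$, and put $L=N_1^{1-\gamma}$. By A4–A5, $\|\psi'\|_\infty\lesssim L$ and $\|h-\psi\circ\Lambda_0\|_\infty\lesssim N_1^{-\gamma}$. The path $\hat\Lambda+\tau\psi(\hat\Lambda)$ is admissible for small $|\tau|$, so
$$S_n(\psi\circ\hat\Lambda)=2c_1\rho_1^2\int\Big(\frac{\hat\Lambda'}{\hat\Lambda}\Big)^2\Big\{\psi'(\hat\Lambda)-\frac{\psi(\hat\Lambda)}{\hat\Lambda}\Big\}=O(L\rho_1^2).$$

The function $\varphi_\theta=q_\theta\{\psi(\Lambda_0)-\psi(\Lambda)\}$ vanishes at $\theta_0$ and has Lipschitz constant $O(L)$. By (17), $|P\varphi_\theta|\lesssim LD^2(\theta)$. Thus (4) gives $S_n(\psi\circ\Lambda_0-\psi\circ\hat\Lambda)=O(L\rho_1^2)$. Finally, (11) gives $S_n(h-\psi\circ\Lambda_0)=O_p(\rho_1N_1^{-\gamma})$. Since $L\rho_1^2=\rho_1N_1^{-\gamma}=b_1N_1^{-\gamma}$, (19) follows.

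For the fixed-order estimator, take $\mathcal S=\{s\}$ and replace $s_0$ by $s$. The sum in Step 3 is then empty, and no comparison between orders is needed. □

## Appendix C

### Proof of Theorem 3.3

Use the law of Sect. 3.2 with $j=s_0+1$, so that $A=0$. The condition on $\gamma$ says that $\kappa_j>0$. We work along $n=n_i$.

For each $s>s_0$, Lemma 2.1 with $\mathcal S=\{s\}$ and $\Lambda_*=\Lambda_-$ gives (15) for $\hat\theta_s$. Step 3 of Sect. 3.2 then gives (9) for $\hat\beta_s$, with the same $c$ for all these $s$. Also $D(\hat\theta_{\tilde s})=O_p(B)=O_p(\rho_{s_0}n^{-2\eta})$. It therefore suffices to prove that, for each $s\le s_0$,
$$\Pr\{D(\hat\theta_s)\le\rho_sn^{-\eta}\}\to0.\tag{21}$$

Fix such an $s$. By Lemma 2.1, $R_s(\hat\Lambda_s)\le C$. For fixed $\delta>0$, the functions $\ell_\theta-\ell_{\theta_0}$ with $D(\theta)\le\delta\rho_s$ and $R_s(\Lambda)\le C$ have supremum norm $o(1)$, by (2). By (6), the expected supremum of $|P_n-P|$ over them is at most a constant times
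$$\{\delta^{1-1/(2s)}+o(1)\delta^{-1/s}\}\rho_s^2 .$$
Let $n\to\infty$ and then $\delta\to0$. On the event in (21), it follows that $P_n(\ell_{\hat\theta_s}-\ell_{\theta_0})\le o_p(\rho_s^2)$. On the same event, weak compactness in $H^s$ and lower semicontinuity give $J_s(\hat\Lambda_s)\ge J_s(\Lambda_0)-o(1)$. Hence, on that event,
$$\mathbb M_n(\hat\theta_s,s)-\mathbb M_n(\theta_0,s)\le o_p(\rho_s^2).\tag{22}$$

We now exhibit a better competitor. Let $N=\lceil N_s\rceil$ and $\chi_k(t)=\chi(Nt-k)$ for $0\le k<N$, with $\chi$ as in Sect. 3.2. The centred variables $V_k=P_n(q_{\theta_0}\chi_k)$ satisfy $EV_k^2\asymp(nN)^{-1}$ and $EV_k^4\lesssim(nN)^{-2}$. By Hölder's inequality,
$$E\sum_k|V_k|\gtrsim(N/n)^{1/2}\ge\rho_s .$$
Changing one observation changes the sum by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Thus
$$g=\rho_s\sum_k\mathrm{sign}(V_k)\chi_k$$
satisfies $P_n(q_{\theta_0}g)\ge c'\rho_s^2$ for a constant $c'>0$, with probability tending to one.

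Uniformly over the signs, $\|g^{(r)}\|_\infty\to0$ for $r<s$, while $g^{(s)}$ is bounded and has integral zero on each cell of length $1/N$. For a small fixed $\tau>0$, the function $\Lambda_0+\tau g$ is therefore admissible.

Replacing $\Lambda_0$ by $\Lambda_0+\tau g$ changes the function whose norm defines $J_s$ by $\tau g'/\Lambda_0$ if $s=1$, and by $\tau g^{(s)}/\Lambda_0'$ if $s\ge2$, up to $o(1)$ in $L_2$. Since $g^{(s)}\to0$ weakly, uniformly over the signs, the cross term vanishes in the limit:
$$J_s^2(\Lambda_0+\tau g)\le J_s^2(\Lambda_0)+C\tau^2+o(1).$$
Together with Taylor's formula for the likelihood, this gives
$$\mathbb M_n\big((\beta_0,\Lambda_0+\tau g),s\big)-\mathbb M_n(\theta_0,s)\ge\{c'\tau-C\tau^2-o(1)\}\rho_s^2 .$$
For small $\tau$, the right side is at least a positive multiple of $\rho_s^2$. Since $\hat\theta_s$ is a maximizer, comparison with (22) proves (21). □
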